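# Learn First, Then Certify: A Short Proof of the Validated Decentralized Learning Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Bakshi et al. asserts that a network of agents with heterogeneous data can learn at rate $O(1/T)$ so that, under a Byzantine attack, each honest agent either raises an alarm or approaches an admissible consensus model. We give a short, self-contained proof in which only the final model is checked. It consists of one elementary concentration lemma and the triangle inequality. We also show that no protocol satisfies the theorem exactly as printed: *(a)* the heterogeneity bound needs some slack, and *(b)* accuracy $O(1/T)$ cannot hold with probability $1-e^{-\Omega(KT)}$. We therefore prove it with an arbitrarily small slack, with the validation guarantees holding with probability $1-e^{-\Omega(KT)}$, and with the adversary-free $O(1/T)$ rate holding in mean square and with an optimal exponential tail. We need fewer assumptions, and the honest agents that accept agree exactly.

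## I. Introduction

Agents that train a model together may prefer detecting an adversary to paying for robustness in every run. Bakshi et al. [1] formalized this as *validated learning*. Their main theorem [1, Theorem 1] states that a validated learning protocol exists with the rate and cost of ordinary stochastic gradient descent (SGD). Their protocol, VALID, audits the entire training transcript. Its analysis involves validated broadcast, polynomial hashes with delayed key disclosure, a perturbation analysis of the attacked iteration, and a quoted convergence theorem for consensus-based SGD.

Our starting point is that admissibility depends only on the local gradients at the final model, and not on how that model was found. The agents can therefore learn without any protection, estimate their gradients at the result from fresh data, and test one inequality. The behavior of SGD under attack never has to be studied. We call this protocol CERTIFY. Since the theorem is an existence statement, we prove it with CERTIFY and make no claim about VALID itself. The printed statement needs two corrections, and we prove that both are unavoidable.

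*Outline of the paper:* Section II fixes the model. Section III states the results and compares them with [1]. Section IV specifies the protocol. Appendix A proves the main theorem, and Appendices B and C deal with its limits.

*Related work:* Raising a flag upon detecting an adversary was studied for distributed estimation in [2]. From [1] we take the model, the idea of testing the sum and the sizes of the local gradients, the flooding of alarms, and the attack in which a Byzantine agent imitates an honest one. We know of no other proof of [1, Theorem 1].

Having each node hold a global table, vouch for its own entry, and compare with its neighbors is a standard device in proof labeling schemes [3]. It is closely related to broadcast with abort [4]. Bell et al. [5] check gradients in place of the training run in order to certify differential privacy.

The $O(1/T)$ rate of strongly convex SGD is classical [6], and high-probability versions are known [7]. Our concentration lemma is the hyperbolic cosine argument of Pinelis [8]. That a radial potential absorbs a contractive gradient step was exploited by Altschuler and Talwar [9]. The lower bounds use Le Cam's two-point method [10]. We prove everything we need from these works.

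## II. Preliminaries

### A. Learning Problem

There is a set $\mathcal V$ of $n\ge2$ agents and a known loss $f:\mathbb R^d\times\mathcal D\to[0,\infty)$. Agent $v$ receives samples from an unknown distribution $P_v$, and all samples are independent. Write $P_{\mathcal V}=\prod_vP_v$ and
$$g_v(x)=\mathbb E_{D\sim P_v}\nabla f(x,D),\qquad \bar g=\frac1n\sum_v g_v .$$
The target $x^*$ is the minimizer of $\sum_v\mathbb E_{D\sim P_v}f(x,D)$. The norm $\|\cdot\|$ is Euclidean.

### B. Network, Protocols, and Adversaries

The agents are the vertices of a known undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. In each of $T$ rounds, every agent receives $K$ new samples and exchanges messages with its neighbors. At the end, agent $v$ either raises an alarm ($S_v=\bot$), or accepts ($S_v=\top$) and outputs a model $\hat x_v$.

The agents in an unknown set $\mathcal B$ are Byzantine and may send anything. They know the protocol, $P_{\mathcal V}$, and all messages and samples up to and including the current round, but no future samples. The honest agents form $\mathcal H=\mathcal V\setminus\mathcal B$, and those that accept form $\mathcal H_\top$.

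### C. Admissible Consensus Models

**Definition 1** (Heterogeneity [1])**.** $P_{\mathcal V}$ is *$\delta$-heterogeneous* if $\frac1n\sum_v\|g_v(x^*)\|^2\le\delta$.

**Definition 2** (Admissibility [1])**.** For $\mathcal U\subseteq\mathcal V$, the set $\mathcal A(\mathcal U,P_{\mathcal V},\delta)$ consists of those $x$ for which some vectors $(w_v)_{v\in\mathcal V}$ satisfy
$$w_u=g_u(x)\ \text{ for }u\in\mathcal U,\qquad \sum_vw_v=0,\qquad \frac1n\sum_v\|w_v\|^2\le\delta .$$

Shrinking $\mathcal U$ can only enlarge this set.

### D. Protocol objectives

An execution terminates *$\epsilon$-successfully at level $\delta$* in any of the following cases.

- a) $\mathcal B=\emptyset$, all agents accept, and $\frac1n\sum_v\|\hat x_v-x^*\|^2<\epsilon$.
- b) $\mathcal B\ne\emptyset$, $\mathcal H_\top\neq\emptyset$, and $\frac1{|\mathcal H_\top|}\sum_{v\in\mathcal H_\top}\|\hat x_v-x\|^2<\epsilon$ for some $x\in\mathcal A(\mathcal H_\top,P_{\mathcal V},\delta)$.
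- c) $\mathcal B\neq\emptyset$ and $\mathcal H_\top=\emptyset$.

This is the definition in [1], with the level made explicit.

### E. Assumptions

**Assumption 1.** The subgraph induced by $\mathcal H$ is connected.

**Assumption 2.** $\sup_Df(x,D)<\infty$ for every $x$. We fix $L>0$ with $f(0,\cdot)\le L$.

**Assumption 3.** Every $\nabla f(\cdot,D)$ is $\beta$-Lipschitz.

**Assumption 4.** Every $f(\cdot,D)$ is $\mu$-strongly convex.

**Assumption 5.** $P_{\mathcal V}$ is $\delta$-heterogeneous for a known $\delta>0$.

In [1], the variances of $f(x,D)$ and $\nabla f(x,D)$ are also assumed to be bounded uniformly in $x$. We do not use this.

## III. Main Results

**Theorem 1** (The CERTIFY protocol)**.** *Suppose Assumptions 1–5 hold. There are $c_0,C_0>0$, depending only on $L,\beta,\mu$, with the following property. Let $\delta'>\delta$, and let*
$$s=\sqrt{\delta'}-\sqrt\delta,\qquad T\ge\max\{2n^3,\,C_0/s^2\},\qquad \gamma=6e^{-c_0KTs^2}.$$
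*Then CERTIFY runs within $T$ rounds and satisfies the following under every Byzantine attack.*

**A. Successful termination:** *For every $\epsilon\ge C_0/T$, it terminates $\epsilon$-successfully at level $\delta'$ with probability at least $1-6e^{-c_0KT\min\{\epsilon,s^2\}}$.*

**B. Convergence rate:** *All agents in $\mathcal H_\top$ output the same vector $\hat x$.*

- *i) If $\mathcal B\ne\emptyset$, then with probability at least $1-\gamma$, either $\mathcal H_\top=\emptyset$ or $\hat x\in\mathcal A(\mathcal H,P_{\mathcal V},\delta')\subseteq\mathcal A(\mathcal H_\top,P_{\mathcal V},\delta')$.*
- *ii) If $\mathcal B=\emptyset$, then all agents accept with probability at least $1-\gamma$, and $\mathbb E\sum_{v\in\mathcal H_\top}\|\hat x_v-x^*\|^2\le C_0/T$.*

**C. Computational and communication complexity:** *Each honest agent performs $O(c(d)KT)$ operations, where $c(d)\ge d$ is the cost of one gradient evaluation, and sends $O(dT)$ numbers in total. The implied constants are absolute.*

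**Remark 1** (Comparison with [1])**.** For fixed $\delta$, parts B and C are at least as strong as the bounds $O(|\mathcal E|\delta/T)$, $O(c(d)TK+|\mathcal V||\mathcal E|dT)$ and $O(dT+|\mathcal E|^2)$ of [1]. Our statement differs from the printed one in two respects.

First, [1] claims success at level $\delta'=\delta$. We need $\delta'>\delta$, although the gap may be as small as $O(T^{-1/2})$.

Second, [1] claims $O(1/T)$-success with probability $1-\exp(-O(KT))$, which we read as $1-e^{-\Omega(KT)}$. For fixed $\delta'$, we obtain this probability for the absence of false alarms and for the entire guarantee under attack, where the error is zero. Adversary-free accuracy $\lambda/T$, for a constant $\lambda\geq C_0$, holds with probability $1-6e^{-c_0K\lambda}$.

Both qualifications are implicit in the argument of [1]. Its heterogeneity test has a fixed positive slack, its rate is quoted in expectation, and its exponential bound is asserted for passing the checks. Neither qualification can be removed.

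**Theorem 2** (Necessity of the corrections)**.** *Fix $K$, and let $\mathcal G$ be a triangle, $d=1$ and $\delta=2/3$. There are a loss and a family of instances $(P_{\mathcal V},\mathcal B)$, satisfying Assumptions 1–5 and the variance bounds of [1], such that the following hold even if implied constants may depend on the instance.*

- *i) No protocol terminates $O(1/T)$-successfully at level $\delta$ with probability at least $2/3$ on every instance, for all large $T$ and all attacks.*
- *ii) No protocol terminates $O(1/T)$-successfully with probability $1-o(1)$ on every instance with $\mathcal B=\emptyset$. Moreover, for $0<\epsilon\le1/1200$, every protocol fails to terminate $\epsilon$-successfully on some such instance with probability at least $\frac14e^{-72KT\epsilon}$.*

At level exactly $\delta$, the following remains true.

**Corollary 3** (Success at level $\delta$)**.** *Suppose Assumptions 1–5 hold, and let $T$ be large.*

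- *i) If the inequality in Definition 1 is strict, then CERTIFY can be tuned, without knowing the margin, so that A–C hold at level $\delta$ with $s=T^{-1/4}$. If a margin is known, $s$ can be taken constant.*
- *ii) Strict or not, CERTIFY can be tuned to terminate $o(1)$-successfully at level $\delta$ with probability at least $1-6e^{-c_0K\sqrt T}$. The $o(1)$ term may depend on the instance.*

## IV. The CERTIFY Protocol

If $\mathcal G$ is disconnected, Assumption 1 forces $\mathcal B\neq\emptyset$, and everyone raises an alarm. Otherwise, fix a rooted spanning tree. The root is not trusted.

A *down pass* relays a message from the root to all agents. An *up pass* sums or concatenates the agents' vectors toward the root. Each pass is allotted $n$ rounds and sends one message over each tree edge. Missing or malformed vectors are read as zero. Set
$$M=\Big\lfloor\frac T{7n}\Big\rfloor,\qquad N=nMK,\qquad R=\frac{\sqrt{2\beta L}}\mu,\qquad a=\frac{2\beta^2}{\mu^2},\qquad \eta_j=\frac2{\mu(j+a)},$$
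and let $\mathcal X$ be the closed ball of radius $R$ about the origin.

### A. Learning phase

This phase is projected SGD with no defense. The root starts with $x^{(0)}=0$. For $j=1,\dots,M$, it sends $x^{(j-1)}$ in a down pass. Each agent averages $\nabla f(x^{(j-1)},\cdot)$ over the $nK$ samples it received during that pass. An up pass gives the root the mean $\hat g^{(j)}$ of these averages, and the root sets
$$x^{(j)}=\operatorname{Proj}_{\mathcal X}\big(x^{(j-1)}-\eta_j\hat g^{(j)}\big).$$
A last down pass distributes $x^{(M)}$. Agent $v$ projects what it receives onto $\mathcal X$ and calls the result $\hat x_v$.

### B. Validation phase

A *table* is a vector $y=(y_u)_{u\in\mathcal V}\in(\mathbb R^d)^n$. We measure tables with the norm
$$\Phi(y)=\frac1{\sqrt n}\Big(\|y\|+\Big\|\sum_uy_u\Big\|\Big),\qquad\text{where } \|y\|^2=\sum_u\|y_u\|^2 .$$

*1) Gradient estimation:* Agent $v$ averages $\nabla f(\hat x_v,\cdot)$ over the $N$ samples of the next $nM$ rounds, obtaining $y_v$. An up pass and a down pass distribute the table of these estimates. In the copy it receives, agent $v$ overwrites entry $v$ with its own $y_v$.

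*2) Local validation:* In one round, each agent sends its model and its table to all its neighbors in $\mathcal G$. It raises an alarm if any pair it receives differs from its own.

*3) Global validation:* Each agent raises an alarm if its table $y$ has $\Phi(y)>\sqrt\delta+2s/3$.

*4) Validation state agreement:* For $n-1$ rounds, every agent that has raised an alarm notifies its neighbors, who raise one too. Alarms are never withdrawn. Each remaining agent $v$ accepts and outputs $\hat x_v$.

The protocol takes $3nM+4n\le7nM\le T$ rounds.

## Appendix

### A. Proof of Theorem 1

Smoothness and $f\ge0$ give
$$0\le f\big(-\nabla f(0,D)/\beta,\,D\big)\le L-\|\nabla f(0,D)\|^2/(2\beta),$$
so $\|\nabla f(0,D)\|\le\mu R$. The gradients are therefore uniformly bounded on bounded sets, and on $\mathcal X$ they are bounded by $G=(\mu+\beta)R$. In particular, we may differentiate under the expectation, so $\bar g(x^*)=0$. Strong convexity gives
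$$\langle\bar g(x),x-x^*\rangle\ge\mu\|x-x^*\|^2. \tag{1}$$
Taking $x=0$ shows that $x^*\in\mathcal X$. Finally, $T\ge2n^3$ gives $M\ge T/(14n)$, and hence $N\ge KT/14$ and $\sqrt n/M\le10/\sqrt T$.

**Lemma 4** (Concentration)**.** *Let $Z_0$ be a fixed vector in a Euclidean space, and let $Z_j=W_j+\sum_{i=1}^\ell\xi_{j,i}$ for $j=1,\dots,k$. Suppose that $W_j$ is determined by the history before step $j$, and that $\|W_j\|\le\|Z_{j-1}\|$. Suppose also that, given this history, the $\xi_{j,i}$ are independent, have mean zero, and have norm at most $b$. Then for $t>0$,*
$$\Pr\big(\|Z_k\|\ge\|Z_0\|+t\big)\le2e^{-t^2/(2k\ell b^2)}.$$

*Proof.* For $\lambda>0$, the function $u\mapsto\cosh(\lambda\sqrt u)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Fix $w$, and let $\xi$ have mean zero and norm at most $b$. Then
$$\|w+\xi\|^2\le\|w\|^2+b^2+2\langle w,\xi\rangle .$$
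The right side lies between $(\|w\|-b)^2$ and $(\|w\|+b)^2$, and its mean is the midpoint of these values. Bounding the convex function by its chord gives
$$\mathbb E\cosh(\lambda\|w+\xi\|)\le\cosh(\lambda\|w\|)\cosh(\lambda b)\le\cosh(\lambda\|w\|)\,e^{\lambda^2b^2/2}.$$
Apply this to each $\xi_{j,i}$ in turn, using $\|W_j\|\le\|Z_{j-1}\|$ between steps. We get $\mathbb E\cosh(\lambda\|Z_k\|)\le e^{\lambda\|Z_0\|+k\ell\lambda^2b^2/2}$. Now use $\cosh u\ge e^u/2$ and Markov's inequality with $\lambda=t/(k\ell b^2)$. ∎

Define the table $e$ of estimation errors by $e_u=y_u-g_u(\hat x_u)$ for $u\in\mathcal H$ and $e_u=0$ for $u\in\mathcal B$. Condition on the learning phase. This fixes every honest $\hat x_u\in\mathcal X$. Since the adversary is causal, it does not affect the law of the later samples. Both $e$ and $\sum_ue_u$ are then sums of at most $nN$ independent mean-zero vectors of norm at most $2G/N$. Apply Lemma 4 to each, with $k=1$, $Z_0=W_1=0$ and $t=\sqrt n\,s/6$. Under any attack, this gives
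$$\Pr\big(\Phi(e)>s/3\big)\le4e^{-Ns^2/(288G^2)}. \tag{2}$$

#### 1) No Byzantine agents

All agents hold the same model $\hat x=x^{(M)}$ and the same table $y$. Since $\eta_j\le\mu/\beta^2$, inequality (1) and smoothness give
$$\|x-\eta_j\bar g(x)-x^*\|^2\le(1-2\eta_j\mu+\eta_j^2\beta^2)\|x-x^*\|^2\le\Big(1-\frac1{j+a}\Big)^2\|x-x^*\|^2 .$$
Put $Z_0=-ax^*$ and
$$Z_j=(j+a)\big(x^{(j-1)}-\eta_j\hat g^{(j)}-x^*\big),\qquad W_j=(j+a)\big(x^{(j-1)}-\eta_j\bar g(x^{(j-1)})-x^*\big).$$
Projection onto $\mathcal X$ does not increase the distance to $x^*$, so
$$\|W_j\|\le(j-1+a)\|x^{(j-1)}-x^*\|\le\|Z_{j-1}\|,\qquad M\|\hat x-x^*\|\le\|Z_M\|.$$
Given the past, $Z_j-W_j=\frac2\mu\big(\bar g(x^{(j-1)})-\hat g^{(j)}\big)$ is a sum of $n^2K$ independent mean-zero vectors of norm at most $4G/(\mu n^2K)$.

Let $\epsilon\ge400a^2R^2/T$ and $t=\frac M2\sqrt{\epsilon/n}$. Then $\|Z_0\|\le aR\le t$, and Lemma 4 yields
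$$\Pr\big(n\|\hat x-x^*\|^2\ge\epsilon\big)\le2e^{-\mu^2N\epsilon/(128G^2)}. \tag{3}$$
Integrating over $\epsilon$ gives the mean bound in B(ii):
$$\mathbb E\,n\|\hat x-x^*\|^2\le\frac{400a^2R^2}T+\frac{256G^2}{\mu^2N}.$$

Only global validation can start an alarm. Write $y_u=g_u(x^*)+\big(g_u(\hat x)-g_u(x^*)\big)+e_u$. Assumption 5, the identity $\sum_ug_u(x^*)=0$, and the triangle inequality give
$$\Phi(y)\le\sqrt\delta+2\beta\sqrt n\,\|\hat x-x^*\|+\Phi(e).$$
So everyone accepts if $\Phi(e)\le s/3$ and $n\|\hat x-x^*\|^2\le s^2/(36\beta^2)$. Take $C_0$ large and $c_0$ small in terms of $L,\beta,\mu$. Then (2), together with (3) at $s^2/(36\beta^2)$, completes B(ii). Using (3) at $\min\{\epsilon,s^2/(36\beta^2)\}$ instead proves A in this case.

#### 2) Byzantine agents present

If $\mathcal H_\top=\emptyset$, outcome c) holds. Otherwise no honest agent raised an alarm in local or global validation, because by Assumption 1 that alarm would have reached all of $\mathcal H$ within $n-1$ rounds.

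Adjacent honest agents therefore hold the same model and table. By connectivity, all honest agents hold a single pair $(\hat x,y)$, and $\Phi(y)\le\sqrt\delta+2s/3$. Each honest $u$ wrote entry $u$ of its own copy, so the table $w=y-e$ has $w_u=g_u(\hat x)$ for every $u\in\mathcal H$. Outside the event in (2),
$$\Phi(w)\le\Phi(y)+\Phi(e)\le\sqrt{\delta'}.$$

Subtract $\sum_uw_u$ from the entry of one Byzantine agent. The resulting table has the same honest entries and sums to zero. Its Euclidean norm is at most
$$\|w\|+\Big\|\sum_uw_u\Big\|=\sqrt n\,\Phi(w)\le\sqrt{n\delta'}.$$
By Definition 2, $\hat x\in\mathcal A(\mathcal H,P_{\mathcal V},\delta')$. This proves B(i), and hence A in this case.

#### 3) Complexity

An honest agent evaluates and adds $2N\le KT$ gradients. In each of the $2M+1$ passes of the learning phase, it handles at most $nd$ numbers, for a total of $O(dT)$. Exchanging and testing the tables and flooding alarms costs $O(n^2d)=O(dT)$. This proves C. ∎

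### B. Proof of Theorem 2

Let $I=[-\frac1{10},\frac1{10}]$, and let $\mathcal C\subset[0,\frac1{20}]$ be the middle-thirds Cantor set scaled by $\frac1{20}$. Define $h(x)=\int_0^x\operatorname{dist}(t,\mathcal C)^2\,dt$. Since $\mathcal C$ is closed and contains no interval, $h$ is strictly increasing. Also,
$$h(\theta')-h(\theta)\le(\theta'-\theta)^3\qquad\text{for }\theta<\theta'\text{ in }\mathcal C. \tag{4}$$

Let $q(x)=\sqrt{1-3x^2}-h(x)$ on $I$, extended continuously by constants outside $I$. This function is bounded and $\frac12$-Lipschitz. Let $\psi$ be smooth and compactly supported, with $\psi(x)=x$ on $I$ and $|\psi''|\le\frac14$. For $D=(\alpha,\sigma,z)\in[-1,1]^3$, set
$$f(x,D)=\tfrac12(x-\alpha)^2+\sigma\int_0^xq(t)\,dt+z\psi(x)+\text{const},$$
with the constant chosen to make $f\ge0$. Assumptions 2–4 hold with $\mu=\frac14$ and $\beta=\frac74$. In our instances only $z$ is random, so both variances are bounded uniformly in $x$. Assumption 1 holds because $\mathcal G$ is complete.

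#### 1) Slack is necessary

For $\theta\in\mathcal C$, define $P^\theta$ as follows.

- Agent 1 sees $(0,1,z)$, where $z$ is a random sign with mean $h(\theta)$.
- Agent 2 sees $(0,-1,z)$, where $z$ is a random sign with mean $-h(\theta)$.
- Agent 3 always sees $(3\theta,0,0)$.

On $I$, the gradients are
$$g_{1,2}(x)=x\pm A_\theta(x),\qquad g_3(x)=x-3\theta,\qquad\text{where } A_\theta(x)=\sqrt{1-3x^2}+h(\theta)-h(x).$$
Hence $x^*=\theta$. For $x\in I$ we have $A_\theta(x)>0$ and
$$g_1(x)^2+g_2(x)^2+\big(g_1(x)+g_2(x)\big)^2=6x^2+2A_\theta(x)^2 .$$
This equals $2=3\delta$ at $x=\theta$ and exceeds $2$ for $x<\theta$. So $P^\theta$ is $\delta$-heterogeneous, and
$$\mathcal A(\{1,2\},P^\theta,\delta)\text{ contains no point of }I\text{ to the left of }\theta. \tag{5}$$

Suppose that a protocol as in (i) exists. Then each $\theta\in\mathcal C$ has an integer $m\geq1$ such that, for all $T\ge m$, the protocol is $(m/T)$-successful on $P^\theta$ with probability at least $2/3$, both for $\mathcal B=\emptyset$ and for $\mathcal B=\{3\}$ under any attack. Since $\mathcal C$ is uncountable, some $m$ serves infinitely many $\theta$. It therefore serves pairs $\theta<\theta'$ with $\Delta=\theta'-\theta$ arbitrarily small.

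Take $T=\lceil12m/\Delta^2\rceil$, so that $m/T\le\Delta^2/12$ and $T\Delta^2\le13m$. Let $E$ be the event that agents 1 and 2 accept and $|\hat x_1-\theta|<\Delta/2$. We compare two executions.

In the first, the distribution is $P^\theta$ and $\mathcal B=\emptyset$. Success implies $E$, so $\Pr(E)\ge2/3$.

In the second, the distribution is $P^{\theta'}$ and $\mathcal B=\{3\}$. Agent 3 follows the protocol on the false data $(3\theta,0,0)$. Success together with $E$ would give a point of $\mathcal A(\{1,2\},P^{\theta'},\delta)$ in $(\theta-\Delta,\theta')\subset I$, contrary to (5). So $\Pr(E)\le1/3$.

The executions differ only in the laws of $2KT$ signs. By (4), they can be coupled to coincide except with probability at most $KT\Delta^3\le13mK\Delta$. For small $\Delta$ this is below $1/3$, a contradiction.

#### 2) The tail is optimal

Let $\mathcal B=\emptyset$, and let every agent see $(0,0,z)$, where $z$ is a random sign with mean $-p$ and $p\in[0,\frac1{10}]$. Then $x^*=p$ and the heterogeneity is zero.

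Take two parameters $p,p'$ at distance $\Delta>0$, and set $\epsilon=\Delta^2/12$. Let $E$ be the event that agent 1 accepts and $|\hat x_1-p'|<\Delta/2$. Under $p'$, $\epsilon$-success implies $E$. Under $p$, it excludes $E$.

The likelihood ratio of one sign has second moment $1+\Delta^2/(1-p^2)\le e^{2\Delta^2}$ under $p$, and there are $3KT$ signs. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_{p'}(E)^2\le\Pr\nolimits_p(E)\,e^{6KT\Delta^2}.$$
Thus either $\Pr_{p'}(E)<\frac12$ or $\Pr_p(E)\ge\frac14e^{-6KT\Delta^2}$. In both cases, one of the two instances has failure probability at least $\frac14e^{-72KT\epsilon}$. This is the second claim of (ii).

Suppose the first claim of (ii) is false. Then each $p$ has positive integers $m,T_0$ such that, for all $T\ge T_0$, the probability of not being $(m/T)$-successful is below $\frac14e^{-78mK}$. As before, a single pair $(m,T_0)$ serves parameters $p,p'$ at arbitrarily small distance $\Delta$. Choose them so that $T=\lceil12m/\Delta^2\rceil\ge T_0$. Since $m/T\le\Delta^2/12$ and $6T\Delta^2\le78m$, this contradicts the bound just proved. ∎

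### C. Proof of Corollary 3

Let $s=T^{-1/4}$. In case (i), $P_{\mathcal V}$ is $(\sqrt\delta-s)^2$-heterogeneous for all large $T$. Apply Theorem 1 with $\big((\sqrt\delta-s)^2,\delta\big)$ in place of $(\delta,\delta')$. If a bound $\delta_0<\delta$ is known, use $(\delta_0,\delta)$ instead.

For (ii), take $\delta'=(\sqrt\delta+s)^2$. If $\mathcal B=\emptyset$, apply part A with $\epsilon=s^2$. If $\mathcal H=\emptyset$, outcome c) holds. Otherwise, the best choice in Definition 2 gives equal vectors to all Byzantine agents, so
$$\mathcal A(\mathcal H,P_{\mathcal V},\delta')=\Big\{x:\ \sum_{u\in\mathcal H}\|g_u(x)\|^2+\frac1{|\mathcal B|}\Big\|\sum_{u\in\mathcal H}g_u(x)\Big\|^2\le n\delta'\Big\}.$$
These sets are compact, because each $g_u$ is continuous and $\|g_u(x)\|\ge\mu(\|x\|-R)$. As $\delta'\downarrow\delta$, they decrease to $\mathcal A(\mathcal H,P_{\mathcal V},\delta)$, which contains $x^*$. By compactness, they eventually lie in any given neighborhood of that set. Part B(i) now gives the claim. ∎
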